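\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Three Candidate Borda Count is Stablest for Correlations at most $5/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a ranked choice election with three candidates and independent, uniformly random ballots, each of which is independently resampled with a fixed probability of at least $3/8$. We prove that Borda count asymptotically maximizes the probability that the winner is unchanged, among balanced voting methods with small influences. Heilman conjectured this for all corruption probabilities and proved it conditionally on the Plurality is Stablest Conjecture. It was known unconditionally for corruption probabilities at least $3/5$.

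We obtain the result by proving the Standard Simplex Conjecture for three sets of equal Gaussian measure, with uniqueness of the optimizer, for correlations $0<\rho\leq5/8$. The previous positive range was $0<\rho\leq2/5$. The three candidate Plurality is Stablest Conjecture follows in the same range. Correlations above $5/8$ are not covered.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Which voting method is least likely to change its winner when some ballots are recorded incorrectly? To make this a mathematical question, we let the voters act independently and uniformly at random. Each ballot is then independently kept with probability $\rho$, or replaced by a fresh random ballot with probability $1-\rho$. We call $\rho$ the correlation and $1-\rho$ the corruption probability. We consider only balanced methods, under which all candidates are equally likely to win. To exclude dictatorships, we also require every voter to have small influence.

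For two candidates the answer is majority, by a theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10}. When each voter names one of $k\geq3$ candidates, the Plurality is Stablest Conjecture \cite{KKMO07,IM12} predicts that the answer is plurality. However, plurality can elect a Condorcet loser, that is, a candidate who loses every head-to-head comparison. Heilman therefore proposed the following statement about ranked ballots.

\begin{conj}[\textbf{Borda count is Stablest, Informal}, \cite{Hei22}]\label{bisinf}
In a large ranked choice election with $k\geq3$ candidates, Borda count is the method most likely to keep its winner, among balanced methods with small influences that never elect a Condorcet loser.
\end{conj}

The main theorem of \cite{Hei22} deduces Conjecture \ref{bisinf} at a given correlation from the Plurality is Stablest Conjecture at that correlation. For three candidates, this hypothesis has since been established for $0<\rho\leq2/5$ \cite{Hei26}. We remove the hypothesis on a larger interval.

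\begin{theorem}[\textbf{Three Candidate Borda count is Stablest, Informal}]\label{maininf}
Conjecture \ref{bisinf} holds for $k=3$ and $0\leq\rho\leq5/8$, that is, for every corruption probability of at least $3/8$. The three candidate Plurality is Stablest Conjecture holds in the same range.
\end{theorem}

The formal version is Theorem \ref{main}. It follows from a statement about Gaussian space, whose formal version is Theorem \ref{gauss}.

\begin{theorem}[\textbf{Three Sectors are Stablest, Informal}]
Let $0<\rho\leq5/8$ and $n\geq2$. Among partitions of $\R^n$ into three sets of equal Gaussian measure, three $120$ degree sectors are the unique maximizer of noise stability, up to orthogonal transformations and null sets.
\end{theorem}

The new interval contains the correlation $\rho\approx.615$, which is singled out in \cite[Section 1.4]{Hei26} as the best choice for the hardness reduction to MAX-2-LIN(3), and as a difficult case. See Remark \ref{lin}.

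\subsection{Related Work}

Isaksson and Mossel \cite{IM12} formulated the Gaussian problem, known as the Standard Simplex Conjecture, and proved its equivalence to the Plurality is Stablest Conjecture. The analogous statement for unequal measures is false \cite{HMN16}. Heilman and Tarter \cite{HT21} reduced the three set problem to the plane and solved it for very small positive $\rho$. Heilman then reached $\rho<1/10$ in \cite{Hei23} and $\rho\leq2/5$ in \cite{Hei26}. Those two papers also treat negative correlations, which we do not consider.

For $k\geq4$, Lu \cite{Lu26} proved the Gaussian conjecture when $0<\rho\leq1/(4096k(\log k)^2)$. He also disproved it for each fixed $\rho\in(0,1)$ and all sufficiently large $k$. So the hypothesis of the theorem in \cite{Hei22} is not true in general.

Several parts of our proof come from earlier work. The dimension reduction is from \cite{HT21}. Rearranging on circles and separating the circular averages is the strategy of \cite{Hei23,Hei26}, which builds on \cite{HNPTW23}. Bounding a radial quadratic form by a matrix in the Laguerre basis appears in the sphere-valued part of \cite{Hei26}. Lemma \ref{circle} is a linear programming bound in the style of Delsarte and Yudin \cite{Yud93}. The additional ingredients here are a Poincar\'e inequality for the first angular harmonic and the two-step argument that exploits it.

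\section{Ranked Choice Voting}

Let $\cX$ be a finite set of possible ballots, and let $\Delta_3:=\{y\in[0,1]^3\colon y_1+y_2+y_3=1\}$. A \textbf{voting method} for $n$ voters and three candidates is a function $f=(f_1,f_2,f_3)\colon\cX^n\to\Delta_3$. Here $f_j(x)$ is the probability that candidate $j$ wins given the ballots $x$. Ranked choice voting corresponds to $\cX=\mathcal{S}_3$, the set of six rankings.

\begin{definition}[\textbf{Noise Stability and Influences}]
Let $X$ be uniform on $\cX^n$. Obtain $Y$ by independently resampling each coordinate of $X$ with probability $1-\rho$. Define
$$S_\rho f:=\E\langle f(X),f(Y)\rangle,\qquad
\mathrm{Inf}_i(f_j):=\E\,\mathrm{Var}_{X_i}f_j(X).$$
We call $f$ \textbf{balanced} if $\E f(X)=(1/3,1/3,1/3)$.
\end{definition}

In the \textbf{Borda count} $\mathrm{Bor}_{3,n}$, each ballot gives $2,1,0$ points to its first, second and third choices. The winner is chosen uniformly among the candidates with the most points. This method is balanced, and its influences tend to zero as $n\to\infty$. It never elects a Condorcet loser, since such a candidate has a score below the average.

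The centered and normalized score vectors before and after corruption converge to two $\rho$-correlated standard Gaussians in a plane. Consequently, as shown in \cite[Section 5]{Hei22}, Borda count and plurality have the same limiting noise stability:
\begin{equation}\label{limit}
\lim_{n\to\infty}S_\rho\mathrm{Bor}_{3,n}
=\lim_{n\to\infty}S_\rho\mathrm{Plur}_{3,n}=\mathfrak{s}(\rho).
\end{equation}
Here $\mathfrak{s}(\rho)$ is the probability that these two Gaussians lie in the same one of three disjoint $120$ degree sectors centered at the origin.

\begin{theorem}[\textbf{Three Candidate Borda count is Stablest}]\label{main}
Let $\cX$ be finite, let $0\leq\rho\leq5/8$, and let $\epsilon>0$. There exists $\tau>0$ such that the following holds for all $n\geq1$. If $f\colon\cX^n\to\Delta_3$ is balanced and $\mathrm{Inf}_i(f_j)\leq\tau$ for all $i,j$, then
$$S_\rho f\leq\lim_{N\to\infty}S_\rho\mathrm{Bor}_{3,N}+\epsilon.$$
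\end{theorem}

Taking $\cX=\mathcal{S}_3$ and $\cX=\{1,2,3\}$ gives the two assertions of Theorem \ref{maininf}. The upper bound needs no assumption about Condorcet losers.

\section{The Standard Simplex Problem}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $\Phi$ be the standard normal distribution function. For measurable $\Omega\subseteq\R^n$, let $S_\rho(\Omega):=\P(X\in\Omega,Y\in\Omega)$, where $X,Y$ are jointly Gaussian with law $\gamma_n$ and $\E X_iY_j=\rho1_{\{i=j\}}$. A measurable partition $\Omega_1,\Omega_2,\Omega_3$ of $\R^n$ is \textbf{balanced} if each set has Gaussian measure $1/3$.

\begin{theorem}[\textbf{Dimension Reduction}, {\cite[Theorem 1.9 and Section 2]{HT21}}]\label{dimred}
Let $n\geq2$ and $0<\rho<1$. The maximum of $\sum_iS_\rho(\Omega_i)$ over balanced partitions of $\R^n$ is attained. Up to a rotation and null sets, every maximizer has the form $\Omega_i=\Omega_i'\times\R^{n-2}$ with $\Omega_i'\subseteq\R^2$.
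\end{theorem}

\begin{theorem}[\textbf{Three Sectors are Stablest}]\label{gauss}
Let $n\geq2$ and $0<\rho\leq5/8$. Every balanced partition of $\R^n$ satisfies
$$\sum_{i=1}^3S_\rho(\Omega_i)\leq\mathfrak{s}(\rho).$$
Equality holds exactly when, up to an orthogonal transformation and null sets, the $\Omega_i$ are the products with $\R^{n-2}$ of three $120$ degree sectors centered at the origin.
\end{theorem}

\subsection{Reduction to Circles}

Through Section \ref{secproof}, we fix $0<\rho\leq5/8$ and write
$$\sigma:=\sqrt{1-\rho^2},\qquad \kappa:=(8\rho/5)^2,\qquad
t=t(r):=\rho r/\sigma,\qquad \mathrm{d}\mu(r):=re^{-r^2/2}\d r\quad(r>0).$$
Decimal constants appearing in definitions and inequalities are exact rational numbers.

Given a balanced partition of $\R^2$, let $2\theta_i(r)\in[0,2\pi]$ be the angular measure of $\Omega_i$ on the circle of radius $r$. Put $\eta_i:=\theta_i-\pi/3$ and $\eta:=(\eta_1,\eta_2,\eta_3)$. Then
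\begin{equation}\label{eta}
\sum_i\eta_i(r)=0,\qquad |\eta(r)|^2\leq2\pi^2/3,\qquad \int\eta\d\mu=0.
\end{equation}

In polar coordinates $(r,\phi),(s,\psi)$, the density of $(X,Y)$ with respect to $\gamma_2\times\gamma_2$ is
\begin{equation}\label{mehler}
\sigma^{-2}e^{-\rho^2(r^2+s^2)/(2\sigma^2)}e^{\rho rs\cos(\phi-\psi)/\sigma^2}
=K_0(r,s)+2\sum_{m\geq1}K_m(r,s)\cos m(\phi-\psi).
\end{equation}
Here $K_m(r,s)=\sigma^{-2}e^{-\rho^2(r^2+s^2)/(2\sigma^2)}I_m(\rho rs/\sigma^2)\geq0$, and $I_m$ is the modified Bessel function. We regard $K_m$ as an operator on $L^2(\mu)$, and we set $\lambda_m:=K_m1$ and
\begin{equation}\label{dir}
\cE_m(g):=\int\lambda_mg^2\d\mu-\langle g,K_mg\rangle
=\frac12\iint K_m(r,s)(g(r)-g(s))^2\d\mu(r)\d\mu(s)\geq0.
\end{equation}
Let $M(z):=\int_0^\infty e^{zy-y^2/2}\d y$. Integrating \eqref{mehler} in $s$ gives $\lambda_0=1$ and
\begin{equation}\label{angle}
1+2\sum_{m\geq1}\lambda_m\cos mx=e^{-t^2/2}M'(t\cos x).
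\end{equation}
In particular $\lambda_m$ depends only on $t$, and we may define
$$k_t(x):=\sum_{m\geq1}\lambda_m\frac{\cos mx}{m^2}.$$

We use the rearrangement inequality on the circle \cite{BT76}. It says that if $h$ is bounded and nondecreasing, then $\int_A\int_Bh(\cos(\phi-\psi))\d\phi\d\psi$ does not decrease when $A,B$ are replaced by concentric arcs of the same respective lengths. Applied to each pair of radii, it gives
\begin{equation}\label{rearr}
S_\rho(\Omega_i)\leq S_\rho(\Omega_i^*),\qquad
\Omega_i^*:=\{(r,\phi)\colon|\phi|\leq\theta_i(r)\}.
\end{equation}
By the Fourier series of an arc,
$$\pi^2S_\rho(\Omega_i^*)=\langle\theta_i,K_0\theta_i\rangle
+2\sum_{m\geq1}m^{-2}\langle\sin m\theta_i,K_m\sin m\theta_i\rangle.$$
Subtract the same identity for the constant function $\pi/3$, use \eqref{eta} and \eqref{dir}, and discard $\cE_m$ for $m\geq2$. We obtain
\begin{equation}\label{start}
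\begin{aligned}
\pi^2\Big(\sum_iS_\rho(\Omega_i)-\mathfrak{s}(\rho)\Big)
&\leq\sum_i\langle\eta_i,K_0\eta_i\rangle
-\int\sum_i\big[k_t(2\theta_i)-k_t(2\pi/3)\big]\d\mu\\
&\qquad-2\sum_i\cE_1(\sin\theta_i).
\end{aligned}
\end{equation}

\subsection{Sketch of the Proof of Theorem \ref{gauss}}

The first term on the right of \eqref{start} is the gain from letting the three angles vary with the radius. The second term is a loss incurred on each circle separately. That loss is relatively small on a circle that is divided equally between just two of the sets. We compensate by keeping the third term, which compares different circles.

Sections \ref{seccircle} and \ref{secharm} bound the two losses together, in terms of weighted averages of $\sin\theta_i$. The weight is constant outside a small disc, so the constraint $\int\eta\d\mu=0$ controls these averages. Section \ref{secrad} gives two bounds on the gain. The first has an additive error, and it shows that $\eta$ is fairly small for an optimal partition. The second is homogeneous, and it then shows that $\eta=0$.

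\section{The Loss on a Single Circle}\label{seccircle}

In this section $\theta_1,\theta_2,\theta_3$ are any nonnegative numbers with sum $\pi$, and $\eta_i=\theta_i-\pi/3$. Define
$$Q(\theta):=\sum_i\Big(\cos2\theta_i+\frac12\Big)=2\Big(\frac94-\sum_i\sin^2\theta_i\Big).$$

\begin{lemma}\label{qlem}
We have $Q(\theta)\geq3|\eta|^2/\pi^2$.
\end{lemma}
\begin{proof}
Let $y\leq\pi/3$ be the smallest angle, and let $x$ be the difference of the other two. Then
$$Q=2(\cos y-\tfrac12)^2+2\cos y\,(1-\cos x),\qquad
|\eta|^2=\tfrac32(\tfrac\pi3-y)^2+\tfrac12x^2.$$
By concavity, $\cos y-\frac12\geq\frac3{2\pi}(\frac\pi3-y)$. Also $2\cos y\geq1$ and $1-\cos x\geq2x^2/\pi^2$. Now compare the two expressions term by term.
\end{proof}

Define
$$\alpha(t):=\frac9{2\pi^2}\big(k_t(0)-k_t(2\pi/3)\big),\qquad
\beta(t):=-\frac6\pi k_t'(2\pi/3),\qquad A(t):=1.4\,\alpha(t)-.4\,\beta(t).$$

\begin{lemma}\label{circle}
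For all $t>0$ and $\omega\geq0$,
$$\sum_i\big[k_t(2\theta_i)-k_t(2\pi/3)\big]
\geq\omega Q(\theta)+\min\big(\beta(t)-1.654\,\omega,\ A(t)-.296\,\omega\big)|\eta|^2.$$
\end{lemma}
\begin{proof}
Let $c_0:=3\sqrt3/\pi=1.65398\ldots$ and $c_1:=c_0-27/(4\pi^2)=.97006\ldots$. Put
$$b:=\max\big(\omega,(\beta-\alpha)/c_1\big),\qquad b':=\beta-c_0b,$$
$$d(x):=k_t(x)-k_t(2\pi/3)-b\Big(\cos x+\frac12\Big)-\frac{b'}4\Big((x-\pi)^2-\frac{\pi^2}9\Big).$$
Then $d(2\pi-x)=d(x)$, and
$$d(2\pi/3)=d'(2\pi/3)=d'(\pi)=0,\qquad d(0)=\frac{2\pi^2}9(\alpha-\beta+c_1b)\geq0.$$

We claim that $d\geq0$ on $[0,\pi]$. By \eqref{angle},
$$2d''(x)=1-b'+2b\cos x-e^{-t^2/2}M'(t\cos x),$$
which is a strictly concave function of $\cos x$. So $I:=\{x\in[0,\pi]\colon d''(x)>0\}$ is an interval, and $d''$ has at most two zeros in $[0,\pi]$. The interval $I$ meets $(0,2\pi/3)$, since otherwise $d(0)<0$. It also meets $(2\pi/3,\pi)$, since otherwise $d'(\pi)<0$. Hence $2\pi/3\in I$, and $d\geq0$ on the closure of $I$. To the left of $I$, the function $d$ is concave with nonnegative endpoint values. To the right of $I$, its derivative decreases to $d'(\pi)=0$, so $d$ is nondecreasing there. This proves the claim.

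Summing $d(2\theta_i)\geq0$ over $i$ bounds the left side of the lemma below by $bQ+b'|\eta|^2$. If $b=\omega$, we are done. Otherwise $b=(\beta-\alpha)/c_1$. Put $q:=c_0-1.4c_1$, so that $q<.296<3/\pi^2$. By Lemma \ref{qlem},
$$bQ+b'|\eta|^2\geq\omega Q+(b'+qb-q\omega)|\eta|^2,$$
and $b'+qb=\beta-1.4(\beta-\alpha)=A$.
\end{proof}

We now make this bound explicit. Define
$$w(r):=\min(1,4r/3),\qquad
R(r):=\begin{cases}.039r+.06r^2,& r<3/4,\\
\min(.256r-.13,\ .184r+.005,\ .505),& r\geq3/4.\end{cases}$$
To treat all correlations at once, define $\zeta\in(0,1]$ by $\rho/\sigma=5\zeta/\sqrt{39}$. Since $5/\sqrt{39}>.8$, and by the weighted AM-GM inequality,
\begin{equation}\label{scale}
t\geq.8\,\zeta r,\qquad
\kappa=\frac{64\zeta^2}{39+25\zeta^2}\leq\zeta^{39/32}\leq\zeta^{6/5}\leq\zeta.
\end{equation}

\begin{lemma}\label{explicit}
For all $r>0$, with $t=t(r)$,
$$\sum_i\big[k_t(2\theta_i)-k_t(2\pi/3)\big]\geq\kappa\big(.275\,w(r)Q(\theta)+R(r)|\eta|^2\big).$$
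\end{lemma}
\begin{proof}
From $M''=M+zM'$ we get
$$\partial_t\big[e^{-t^2/2}M'(t\cos x)\big]=\partial_x\big[e^{-t^2/2}\sin x\,M(t\cos x)\big].$$
Together with \eqref{angle}, this gives $k_t'(x)=-\frac12\sin x\int_0^te^{-s^2/2}M(s\cos x)\d s$. Therefore
\begin{equation}\label{ab}
\alpha(t)=\frac9{4\pi^2}\int_0^te^{-s^2/2}\int_{-1/2}^1M(sy)\d y\d s,\qquad
\beta(t)=\frac{3\sqrt3}{2\pi}\int_0^te^{-s^2/2}M(-s/2)\d s.
\end{equation}

\emph{Step 1: bounds on $\beta$.} By \eqref{ab}, $\beta$ is increasing and concave, with $\beta(0)=0$. For $0\leq x\leq.3$, the cubic Taylor bound for the exponential gives $M(-x)\geq\sqrt{\pi/2}-x+x^2/2$. Using also $e^{-s^2/2}\geq1-s^2/2$, we get $\beta(.6)>.52$.

The function in \eqref{angle} is $2\pi$ times the density of the argument of a standard planar Gaussian shifted by $(t,0)$. It concentrates at $x=0$ as $t\to\infty$, so $k_t'(2\pi/3)\to-\pi/6$ and $\beta(t)\to1$. Since $M(-x)=\sqrt{2\pi}e^{x^2/2}\Phi(-x)$, it follows from \eqref{ab} that $1-\beta(t)\leq6\Phi(-t/2)\Phi(-\sqrt3t/2)$. Thus
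\begin{equation}\label{betaval}
\beta(.6)>.52,\qquad\beta(1.5)>.86,\qquad\beta(2)>.96.
\end{equation}

\emph{Step 2: bounds on $A$.} Let $J_n(t):=\int_0^ts^ne^{-s^2/2}\d s$ and $j_n:=J_n(\infty)$. Expanding $M$ in \eqref{ab},
$$A(t)=\sum_{n\geq0}\frac{j_n}{n!}\left[\frac{63}{20\pi^2}\cdot\frac{1-(-1/2)^{n+1}}{n+1}
-\frac{3\sqrt3}{5\pi}\Big(-\frac12\Big)^n\right]J_n(t).$$
All coefficients are positive. Rounding the first seven down gives $A(t)\geq A_0(t):=\int_0^te^{-s^2/2}g(s)\d s$, where
$$g(s):=.185+.285s+.023s^2+.038s^3+.007s^4+.004s^5+.001s^6.$$
For $s\geq1$,
$$sg(s)-g'(s)\geq-.285+.139s+.171s^2-.005s^3+.018s^4>0,$$
so $A_0$ is concave on $[1,\infty)$. The recursion $J_{n+1}=nJ_{n-1}-t^ne^{-t^2/2}$ gives $A_0(1.5)>.439$ and $A_0(2.2)>.596$. For $t\leq1$, keeping four terms of $g$ and using $e^{-s^2/2}\geq1-s^2/2$ gives $A_0(t)\geq.185t+.1425t^2-.055t^3$. Consequently $A\geq a$, where
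$$a(t):=\begin{cases}
.185t+.1425t^2-.055t^3,&0\leq t\leq1,\\
.2725+.32(t-1),&1\leq t\leq1.5,\\
.4325+.23(t-1.5),&1.5\leq t\leq2.2,\\
.5935,&t\geq2.2.\end{cases}$$
This function is continuous, and $0\leq a'\leq.32$. Moreover $1.2a(t)-ta'(t)\geq0$ on each piece. On the first piece this expression is $t(.037-.114t+.099t^2)$, and the quadratic has negative discriminant. So $a(t)/t^{6/5}$ is nonincreasing.

\emph{Step 3: conclusion.} Put $s:=.8r$. By \eqref{scale}, $A(t)\geq\kappa a(s)$ and $\beta(t)\geq\kappa\beta(s)$. By Lemma \ref{circle} with $\omega=.275\kappa w(r)$, it suffices to show that
\begin{equation}\label{two}
a(s)-.0814\,w(r)\geq R(r),\qquad \beta(s)-.45485\,w(r)\geq R(r).
\end{equation}
For $r<3/4$, the first left side is at least $.039r+.07r^2$. By concavity and \eqref{betaval}, the second is at least $.086r$. Both exceed $R(r)$.

For $r\geq3/4$, we have $w=1$ and $R=\min(.32s-.13,\,.23s+.005,\,.505)$. The first inequality in \eqref{two} is immediate for $s\geq1$, and it extends to $s\in[.6,1]$ because $a'\leq.32$. The second holds at $s=.6,\,1.5,\,2$ by \eqref{betaval}. It holds between these points because $\beta$ is concave and $R$ is affine there. It holds for $s\geq2$ because $.96-.45485>.505$.
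\end{proof}

\section{The Loss between Different Circles}\label{secharm}

Let
$$p:=\int w\d\mu=\tfrac43\sqrt{2\pi}\big(\Phi(\tfrac34)-\tfrac12\big)=.9136\ldots,\qquad
\mathrm{d}\nu:=p^{-1}w\d\mu.$$

\begin{lemma}[\textbf{Poincar\'e Inequality for the First Harmonic}]\label{poin}
For every bounded measurable $g\colon(0,\infty)\to\R$,
$$\cE_1(g)\geq.275\,\kappa p\,\mathrm{Var}_\nu(g).$$
\end{lemma}
\begin{proof}
Let $\nu_n$ be the law of $r$ when $r^2/(2\sigma^2)$ has the Gamma distribution with shape $n+3/2$ and scale one. Each term of the series $I_1(z)=\sum_{n\geq0}(z/2)^{2n+1}/(n!(n+1)!)$ contributes a nonnegative kernel of rank one to $K_1$. Its row integral is
$$\omega_n(r)=\frac{j_{2n+2}}{n!(n+1)!}\Big(\frac t2\Big)^{2n+1}e^{-t^2/2}
=h_n\big(P_{2n+1}(t)-P_{2n+3}(t)\big),$$
where $P_k:=J_{k-1}/j_{k-1}$, $h_0=\pi/4$, and $h_{n+1}/h_n=(2n+3)^2/(4(n+1)(n+2))>1$. With $E_n:=\int\omega_n\d\mu$, we have $\omega_n\d\mu=E_n\d\nu_n$ and $E_{n+1}/E_n=\rho^2h_{n+1}/h_n$. Hence
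\begin{equation}\label{decomp}
\cE_1(g)=\sum_{n\geq0}E_n\mathrm{Var}_{\nu_n}(g).
\end{equation}
Put $\xi:=\frac{25}{24}\cdot\frac{25}{64}$. Then $E_1\leq\frac98\cdot\frac{25}{64}E_0$, and $E_{n+1}\leq\xi E_n$ for $n\geq1$. So
$$\sum_{n\geq1}E_n\leq.741E_0,\qquad \frac{\xi}{1-\xi}<.687.$$

Let $g_n:=\int g\d\nu_n$ and $\delta_n:=g_{n+1}-g_n$. The density of $\nu_{n+1}$ with respect to $\nu_n$ is $r^2/(\sigma^2(2n+3))$, whose variance under $\nu_n$ is $1/(n+3/2)$. By Cauchy--Schwarz,
\begin{equation}\label{step}
(n+\tfrac32)\delta_n^2\leq\mathrm{Var}_{\nu_n}(g).
\end{equation}
Set $g_*:=.7g_0+.3g_1$. For $n\geq1$,
$$(g_n-g_*)^2\leq\tfrac32(.7\delta_0)^2+3(n-1)\sum_{k=1}^{n-1}\delta_k^2.$$
Also, for $k\geq1$,
$$\sum_{n>k}(n-1)E_n\leq E_k\sum_{l\geq1}(k+l-1)\xi^l\leq.687(k+\tfrac32)E_k.$$
Since $\frac56(.09)+.48(.741)(.49)<\frac14$ and $.96(.687)<.68$, we deduce that
$$\tfrac56E_0(g_0-g_*)^2+.32\sum_{n\geq1}E_n(g_n-g_*)^2
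\leq\tfrac14E_0\delta_0^2+.68\sum_{k\geq1}(k+\tfrac32)E_k\delta_k^2.$$
Apply \eqref{step} on the right, and add $\frac56E_0\mathrm{Var}_{\nu_0}(g)+.32\sum_{n\geq1}E_n\mathrm{Var}_{\nu_n}(g)$ to both sides. By \eqref{decomp},
\begin{equation}\label{merge}
\int\Big(\tfrac56\omega_0+.32\sum_{n\geq1}\omega_n\Big)(g-g_*)^2\d\mu\leq\cE_1(g).
\end{equation}

Since $h_n\geq9\pi/32$ for $n\geq1$, the weight in \eqref{merge} is at least
$$F(t):=\tfrac{5\pi}{24}\big(P_1(t)-P_3(t)\big)+.09\pi P_3(t).$$
We have $F'(t)=\sqrt{2\pi}\,e^{-t^2/2}\big(\frac5{24}(1-t^2)+.09t^2\big)$. Thus $F$ is concave on $[0,.6]$, and on $[0,\infty)$ it first increases and then decreases to $.09\pi>.275$. Also $F(0)=0$ and $F(.6)>.276$. Therefore $F(t)\geq.275\min(1,t/.6)$, which is at least $.275\kappa w(r)$ by \eqref{scale}. Finally, $\int w(g-g_*)^2\d\mu\geq p\,\mathrm{Var}_\nu(g)$.
\end{proof}

We return to the functions $\theta_i(r)$ of a balanced partition. Let $\ell(x):=.433x^2$ for $x\geq0$ and $\ell(x):=.312x^2$ for $x<0$. Define vectors $c,m\in\R^3$ and numbers $z_i,z\geq0$ by
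$$c_i:=\int\sin\theta_i\d\nu,\qquad m_i:=\int\eta_i\d\nu,\qquad
z_i:=\int\ell(\eta_i)\d\nu,\qquad z:=z_1+z_2+z_3.$$
By \eqref{eta},
\begin{equation}\label{mean}
m=-\frac1p\int(1-w)\eta\d\mu.
\end{equation}

\begin{lemma}\label{sines}
We have $pz\geq.352\int w|\eta|^2\d\mu$ and $|m|^2/4\leq.015$. Moreover,
\begin{equation}\label{cbound}
\frac94-|c|^2\geq\max\Big(1.611z-.612z^2-\frac{|m|^2}4,\ \ .916z-.13\Big).
\end{equation}
\end{lemma}
\begin{proof}
For a vector in $\R^3$ with coordinate sum zero, the positive coordinates carry at least a third of the squared norm. So $\sum_i\ell(\eta_i)\geq.352|\eta|^2$, which gives the first assertion. Next, $\sum_{j\neq i}\eta_j^2\geq\eta_i^2/2$, and $.433/(.433+.156)<.736$. Hence
$$\max_iz_i\leq.736z,\qquad \sum_iz_i^2\leq(.736^2+.264^2)z^2\leq.612z^2.$$
At each radius, $\eta_i\geq-\pi/3$ and $\sum_iz_i\eta_i\leq\pi(\max_iz_i-z/3)$. Since $(1-p)/p<.095$, equations \eqref{eta} and \eqref{mean} give
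$$|m|^2/4\leq.015,\qquad \tfrac{\sqrt3}2+\tfrac12m_i\leq.916,\qquad -\sum_im_iz_i\leq.121z.$$

We claim that
\begin{equation}\label{tangent}
\sin(\pi/3+x)\leq\tfrac{\sqrt3}2+\tfrac x2-\ell(x),\qquad\forall\,x\in[-\pi/3,2\pi/3].
\end{equation}
Let $G(x):=\frac{\sqrt3}2+\frac x2-\sin(\frac\pi3+x)=x^2\int_0^1(1-s)\sin(\frac\pi3+sx)\d s$. On $[-\pi/3,0)$, the ratio $G(x)/x^2$ is increasing, and its value at $-\pi/3$ exceeds $.312$. The function $G(x)-\sqrt3x^2/4$ vanishes with its derivative at $0$, is convex on $[0,\pi/3]$, is concave on $[\pi/3,2\pi/3]$, and is positive at $2\pi/3$. Since $\sqrt3/4>.433$, this proves \eqref{tangent}.

Integrating \eqref{tangent} gives $0\leq c_i\leq\tilde c_i:=\frac{\sqrt3}2+\frac12m_i-z_i\leq.916$. Since $\sum_im_i=0$,
$$|\tilde c|^2=\frac94-\sqrt3z+\frac{|m|^2}4-\sum_im_iz_i+\sum_iz_i^2,$$
which yields the first bound in \eqref{cbound}. The second follows from $|\tilde c|^2\leq.916\sum_i\tilde c_i=.916(3\sqrt3/2-z)$.
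\end{proof}

\section{Two Bounds on the Radial Gain}\label{secrad}

Write $u:=r^2/2$, so that $\mathrm{d}\mu=e^{-u}\d u$. The Laguerre polynomials $L_j(u)$, $j\geq0$, form an orthonormal basis of $L^2(\mu)$, with $L_1=1-u$ and $K_0L_j=\rho^{2j}L_j$. Put $x_0:=25/64$. For a bounded scalar or vector valued function $g$, define
$$\Gamma(g):=\sum_{j\geq1}x_0^j\Big|\int gL_j\d\mu\Big|^2.$$
Since $\int\eta\d\mu=0$,
\begin{equation}\label{gain}
\sum_i\langle\eta_i,K_0\eta_i\rangle\leq\kappa\Gamma(\eta).
\end{equation}

\begin{lemma}[\textbf{Bound with an Additive Error}]\label{rough}
If $g$ is bounded and $\int g\d\mu=0$, then
$$\Gamma(g)\leq\int(R+.116w)|g|^2\d\mu+.0195\sup|g|^2.$$
\end{lemma}
\begin{proof}
Put $y:=u-.4$. Let $U:=-y/8$ for $y<0$, and $U:=y/(2.4+1.5y)$ for $y\geq0$. Then $\int y^2U^{-1}\d\mu=13.4e^{-.4}-4.8<4.2$. Since $x_0^2<.153$ and $x_0<.153+.238$, Bessel's inequality and Cauchy--Schwarz give
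$$\Gamma(g)\leq.153\int|g|^2\d\mu+.238\Big|\int yg\d\mu\Big|^2\leq\int(.153+U)|g|^2\d\mu.$$
It remains to show that $D:=.153+U-R-.116w$ satisfies $\int\max(D,0)\d\mu\leq.0195$.

For $r<3/4$ we have $D\leq.203-.1936r-.1225r^2$. This quadratic has positive root $r_1=.7203\ldots$. So the contribution of this region is at most
$$.203J_1(r_1)-.1936J_2(r_1)-.1225J_3(r_1)<.0188.$$
For $r\geq3/4$ and $y\leq0$, we have $.153+U\leq.168$ and $R+.116\geq.178$, so $D<0$.

For $y\geq0$, the function $D$ is the maximum of $U-(.256r-.167)$, $U-(.184r-.032)$ and $U-.468$. Multiplying the first two by $-(2.4+1.5y)$ gives the cubics
$$.192r^3-.62525r^2+.4608r+.0994,\qquad .138r^3-.524r^2+.3312r+.3424.$$
Both are positive at $0$. Their local minima, at $r=1.70\ldots$ and $r=2.16\ldots$, exceed $.018$ and $.003$ respectively. So $D$ can be positive only where $U>.468$. As a function of $y\geq0$, $U$ is increasing and concave, with $U(3.75)<.468$ and $U'(3.75)<.038$. This region therefore contributes at most $.038e^{-4.15}<.0007$.
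\end{proof}

\begin{lemma}[\textbf{Homogeneous Bound}]\label{fine}
If $g$ is bounded and $\int g\d\mu=0$, then
$$\Gamma(g)+.151\Big|\int(1-w)g\d\mu\Big|^2\leq.99\int(R+.271w)|g|^2\d\mu.$$
\end{lemma}
\begin{proof}
We may assume that $g$ is scalar. Let $V(r):=6r/(15+r^2)$. Then $V\leq.4r$ and $V\leq3/\sqrt{15}<.776$. Also $V\leq.256r+.141$ and $V\leq.184r+.276$, because the cubics
$$.256r^3+.141r^2-2.16r+2.115,\qquad .184r^3+.276r^2-3.24r+4.14$$
have minima on $[0,\infty)$ exceeding $.05$ and $.2$ respectively. Hence $V\leq R+.271w$.

Let $\mathrm{d}\varsigma:=V^{-1}\d\mu$ and $v:=1-w$. For functions $h,h'$, define
$$C(h,h'):=\int(h-\bar h)(h'-\bar h')\d\varsigma,$$
where a bar denotes the average with respect to the finite measure $\varsigma$. We have $\int Vg\d\varsigma=0$, so
$$\int gh\d\mu=\int(Vg)(h-\bar h)\d\varsigma,\qquad \int(Vg)^2\d\varsigma=\int Vg^2\d\mu.$$
It therefore suffices to bound by $.99$ the norm of the Gram matrix, with respect to $C$, of the family
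\begin{equation}\label{family}
x_0^{1/2}L_1;\qquad \sqrt{.151}\,v,\quad x_0L_2,\quad x_0^{3/2}L_3,\ \ldots
\end{equation}

In the variable $u$, we have $\varsigma=\sqrt{\pi/2}\,\big(\frac52\mathsf{G}_{1/2}+\frac16\mathsf{G}_{3/2}\big)$, where $\mathsf{G}_s$ is the Gamma law of shape $s$. Write $(1-x)^{-1/2}=\sum_la_lx^l$ and $(1-x)^{1/2}=\sum_lb_lx^l$. The generating function of the generalized Laguerre polynomials gives
$$L_j=\sum_{l=0}^ja_{j-l}L_l^{(-1/2)}=\sum_{l=0}^jb_{j-l}L_l^{(1/2)}.$$
The $L_l^{(-1/2)}$ are orthogonal under $\mathsf{G}_{1/2}$ with squared norms $a_l$. The $L_l^{(1/2)}$ are orthogonal under $\mathsf{G}_{3/2}$ with squared norms $(2l+1)a_l$. The two means of $L_j$ differ by $a_j-b_j=a_{j-1}$. So, for $j,k\geq1$,
$$C_{jk}:=\frac{C(L_j,L_k)}{\sqrt{\pi/2}}
=\sum_{l=1}^{\min(j,k)}a_l\Big(\frac52a_{j-l}a_{k-l}+\frac{2l+1}6b_{j-l}b_{k-l}\Big)+\frac5{32}a_{j-1}a_{k-1}.$$
In particular $C_{1k}=\frac{45}{32}a_{k-1}+\frac14b_{k-1}$. Thus $C_{11}=\frac{53}{32}$, $C_{12}=\frac{37}{64}$, and $0\leq C_{1k}\leq\frac12$ for $k\geq3$.

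For the diagonal, $\sum_{l=0}^ja_la_{j-l}=1$ and $a_l\leq\frac12$ for $l\geq1$, so $\sum_{l=1}^ja_la_{j-l}^2\leq a_j+\frac12(1-2a_j)=\frac12$. Also $(2l+1)a_l=a_0+\cdots+a_l\leq1+l/2$ and $\sum_lb_l^2\leq4/3$. Hence
$$C_{jj}\leq\frac54+\frac{j+2}9+\frac5{128},\qquad\forall\,j\geq2.$$

The function $v=\max(1-4r/3,0)$ is supported on $[0,3/4]$. There, the density of $\varsigma$ with respect to $\mathrm{d}r$ lies between $\frac52(1-r^2/2)$ and $\frac52$. The total mass of $\varsigma$ is $\frac83\sqrt{\pi/2}$, and $\bar u=9/16$. Therefore
$$C(v,v)\leq\frac58-\frac{\big[\frac52(\frac38-\frac9{512})\big]^2}{\frac83\sqrt{\pi/2}}<.387,\qquad
0\leq C(v,L_1)=\int v\Big(\frac9{16}-u\Big)\d\varsigma<.484.$$

Split the Gram matrix into blocks at the semicolon in \eqref{family}. Its first entry is $\sqrt{\pi/2}\,x_0\cdot\frac{53}{32}<.811$. The other diagonal block is positive semidefinite, with trace at most
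$$.151(.387)+\sqrt{\frac\pi2}\sum_{j\geq2}x_0^j\Big(\frac54+\frac{j+2}9+\frac5{128}\Big)<.626.$$
The off-diagonal column has squared norm at most
$$.151x_0(.484)^2+\frac\pi2\Big(x_0^3\Big(\frac{37}{64}\Big)^2+\frac{x_0^4}{4(1-x_0)}\Big)<.061.$$
Since $(.99-.811)(.99-.626)>.065$, the norm of the Gram matrix is at most $.99$.
\end{proof}

\section{Three Sectors are Stablest}\label{secproof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By Theorem \ref{dimred}, it suffices to show that a balanced partition of $\R^2$ with $\sum_iS_\rho(\Omega_i)\geq\mathfrak{s}(\rho)$ consists of three sectors, up to null sets. Insert Lemma \ref{explicit}, Lemma \ref{poin} and \eqref{gain} into \eqref{start}, and use
$$\int Q(\theta)\d\nu+2\sum_i\mathrm{Var}_\nu(\sin\theta_i)=2\Big(\frac94-|c|^2\Big).$$
After dividing by $\kappa$, we get
\begin{equation}\label{key}
0\leq\Gamma(\eta)-\int R|\eta|^2\d\mu-.55p\Big(\frac94-|c|^2\Big).
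\end{equation}

\emph{Step 1: $z<.34$.} Lemma \ref{sines} gives $.116\int w|\eta|^2\d\mu\leq.55p(.6z)$. So \eqref{key}, Lemma \ref{rough} and \eqref{eta} imply
\begin{equation}\label{apriori}
\frac94-|c|^2-.6z\leq\frac{.0195\cdot2\pi^2/3}{.55p}<.256.
\end{equation}
By Lemma \ref{sines}, the left side is at least
$$\max\big(1.011z-.612z^2-.015,\ .316z-.13\big).$$
The first expression is concave and exceeds $.257$ at both $z=.34$ and $z=1.25$. The second is at least $.265$ for $z\geq1.25$. Hence \eqref{apriori} forces $z<.34$.

\emph{Step 2: $\eta=0$.} Since $z<.34$, inequality \eqref{cbound} gives $\frac94-|c|^2\geq1.4z-|m|^2/4$. Note that $.55(1.4)(.352)>.271$ and $.55/(4p)<.151$. By \eqref{key}, \eqref{mean}, and Lemmas \ref{sines} and \ref{fine},
\begin{align*}
0&\leq\Gamma(\eta)+.151\Big|\int(1-w)\eta\d\mu\Big|^2-\int(R+.271w)|\eta|^2\d\mu\\
&\leq-.01\int(R+.271w)|\eta|^2\d\mu.
\end{align*}
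So $\eta=0$ almost everywhere. Each $\Omega_i^*$ is then a $120$ degree sector, and equality must hold in \eqref{rearr} for each $i$.

\emph{Step 3: the equality case.} Fix $i$, and let $A_r$ be the set of angles of $\Omega_i$ at radius $r$. For almost every $(r,s)$, the pair $A_r,A_s$ gives equality in the rearrangement inequality for $h(x)=e^{\rho rsx/\sigma^2}$. For small $\delta>0$, both $h(x)-\delta x$ and $\delta x$ are nondecreasing on $[-1,1]$. So equality also holds for the kernel $\cos(\phi-\psi)$. This says that the vectors $v_r:=\int_{A_r}(\cos\phi,\sin\phi)\d\phi$ satisfy $\langle v_r,v_s\rangle=3$.

Since $A_r$ has measure $2\pi/3$, we have $|v_r|\leq\sqrt3$, with equality only if $A_r$ is, up to a null set, the arc centered in the direction $v_r$. Hence almost all of the $A_r$ agree with one fixed arc, and $\Omega_i$ is a sector.
\end{proof}

\section{Sectors are Stablest Implies Borda count is Stablest}

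The passage to voting follows \cite{MOO10,IM12}. We include it because the ballot set $\cX$ need not have three elements.

Choose an orthonormal basis $1=\chi_0,\chi_1,\ldots,\chi_q$ of $L^2(\cX)$. Every function on $\cX^n$ is a linear combination of products $\prod_i\chi_{s_i}(x_i)$. The degree of such a product is the number of nonzero $s_i$. For a function $P$ on $\cX^n$, write $P(G)$ for the result of replacing the variables $\chi_s(x_i)$, $s\geq1$, by independent standard Gaussians. In both settings, $S_\rho P=\sum_k\rho^k\|P^{=k}\|_2^2$, where $P^{=k}$ is the part of degree $k$.

\begin{theorem}[\textbf{Invariance Principle}, {\cite{MOO10}, \cite[Section 3]{IM12}}]\label{inv}
Fix $\cX$, an integer $d$, a Lipschitz function $\Psi\colon\R^3\to\R$, and $\delta'>0$. There exists $\tau>0$ such that, for all $n$,
$$|\E\Psi(P(X))-\E\Psi(P(G))|\leq\delta'$$
whenever each coordinate of $P\colon\cX^n\to\R^3$ has degree at most $d$, variance at most $1$, and all influences at most $\tau$.
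\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
When $\rho=0$, every balanced method has stability $1/3$. So assume $\rho>0$.

First let $h\colon\R^N\to\Delta_3$ have Gaussian mean $(1/3,1/3,1/3)$. The sets
$$\Omega_i:=\Big\{(x,y)\in\R^N\times\R\colon\sum_{j<i}h_j(x)<\Phi(y)\leq\sum_{j\leq i}h_j(x)\Big\}$$
form a balanced partition. The Hermite expansion of $h_i$ consists of those terms of the expansion of $1_{\Omega_i}$ that do not involve $y$. So Theorem \ref{gauss} gives
\begin{equation}\label{frac}
S_\rho h\leq\sum_iS_\rho(\Omega_i)\leq\mathfrak{s}(\rho).
\end{equation}

Now let $0<\delta<\min(1/6,\epsilon/25)$, and choose $d$ with $(1-\delta)^d\leq\delta$. Let $g:=\sum_k(1-\delta)^kf^{=k}$. This is an average of $f$ over resampled ballots, so it takes values in $\Delta_3$. Let $P$ be the part of $g$ of degree at most $d$. Then $\|P\|_2\leq1$, $\|g-P\|_2\leq\delta$, and the influences of $P$ are at most those of $f$. Since $k\rho^k\leq1$ for all $k$, we also have $S_\rho f\leq S_\rho P+3\delta$.

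Let $D(y)$ be the distance from $y\in\R^3$ to $\Delta_3$. Gaussian hypercontractivity gives $\E D(P(G))^4\leq B$, with $B$ depending only on $d$. Apply Theorem \ref{inv} to $\Psi:=\min(D^2,B/\delta^2)$ with $\delta'=\delta^2$. This determines $\tau$, and it gives
$$\E D(P(G))^2\leq\E\Psi(P(G))+\delta^2\leq\E D(P(X))^2+2\delta^2\leq3\delta^2.$$
So the nearest point $h_0$ of $\Delta_3$ to $P(G)$ satisfies $\|h_0-P(G)\|_2\leq2\delta$. In particular, each coordinate of $\E h_0$ is at most $1/3+2\delta$.

There is therefore a point $y\in\Delta_3$ such that $h:=(1-6\delta)h_0+6\delta y$ has mean $(1/3,1/3,1/3)$. We have $\|h-P(G)\|_2\leq11\delta$, and both functions have norm at most $1$. Thus $S_\rho P\leq S_\rho h+22\delta$. By \eqref{frac}, $S_\rho f\leq\mathfrak{s}(\rho)+25\delta$, and \eqref{limit} completes the proof.
\end{proof}

\section{An Application and the Remaining Cases}

\begin{remark}[\textbf{MAX-2-LIN(3)}]\label{lin}
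Assume the Unique Games Conjecture. In \cite[Theorem 1.5]{Hei26}, the reduction of \cite[Theorem 12]{KKMO07} is combined with the three candidate Plurality is Stablest inequality at $\rho=2/5$. The conclusion is that MAX-2-LIN(3) is NP-hard to approximate within any factor larger than
$$\frac{3\,\mathfrak{s}(\rho)}{1+2\rho},\qquad\text{where}\quad
\mathfrak{s}(\rho)=\frac13+\frac3{4\pi^2}\big(\arccos^2(-\rho)-\arccos^2(\rho/2)\big).$$
At $\rho=2/5$ this factor is $.8157\ldots$. Theorem \ref{gauss} supplies the same input at $\rho=.615$, where the factor is less than $.7965$. For comparison, the algorithm of Goemans and Williamson \cite{GW04} achieves $.7937\ldots$.
\end{remark}

\begin{remark}
We have not proved the three candidate case of Conjecture \ref{bisinf} for $5/8<\rho<1$, and we make no claim about four or more candidates. The endpoint $5/8$ comes from the constants in our estimates. We know of no change in the optimal partition at that value.
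\end{remark}

\end{document}
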